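\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{{\cal P}}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Stationary Nonatomic Equilibria on Non-discrete State Spaces Can Require Unbounded Memory in Large Finite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a stationary equilibrium of a discounted nonatomic game may have no memoryless counterpart in large finite games once the state space ceases to be discrete. Our games have finitely many actions, a separable metric state space, and payoffs and transitions that satisfy continuity assumptions in the weak topology. Players see only their own states, which start as independent draws from the invariant distribution. Fixed state-to-action rules achieve vanishing regret in every game that has a given state-action distribution as an equilibrium if and only if that distribution comes from an almost everywhere continuous rule. We then determine the worst-case cost of bounded memory. Under discount factor $\alpha$, an $M$-state clock always brings the asymptotic regret down to $O(\alpha^M)$. For each $\alpha$, we construct a Lipschitz two-action game with a unique stationary equilibrium in which all profiles of $M$-state automata, including randomized and player-specific ones, have asymptotic regret at least $c_\alpha\alpha^M$, where $c_\alpha>0$.\\

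\noindent{\bf Keywords: }Nonatomic Game; Stationary Equilibrium; $\epsilon$-Equilibrium; Bounded Memory

\noindent{\bf MSC2020 Classification Codes: }91A07; 91A15; 91A16
\end{abstract}

\section{Introduction}\label{introduction}

We identify the stationary equilibria of discounted nonatomic games (NGs) that can always be carried over to large finite games without memory, and we find how much memory the others can require.

Our starting point is Theorem 4 of Yang \cite{Y15}. It concerns games in which each player's payoff and state transition depend on her own state and action and on the joint distribution of everyone else's. The theorem says that a stationary NG equilibrium is an approximate equilibrium of every large enough finite game. The equilibrium is a single rule from own states to random actions, so its user keeps no records and watches nobody. The theorem assumes discrete spaces, and Yang lists the removal of that restriction as a task for future work.

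The restriction matters in applications. When the state is a cost or a stock level, equilibrium rules often have thresholds, and a positive mass of players may sit exactly at a threshold. One might expect the resulting discontinuity to be harmless, since the rule can be smoothed at little cost. But smoothing disturbs the next period's state distribution, and the smoothed rule may be badly wrong for the disturbed distribution. A different rule can be prepared for that period, but a stationary player has only one. We show that this obstacle can defeat every choice of rule.

Throughout, actions are finite in number, states lie in a separable metric space, and the primitives satisfy Assumptions~\ref{a-env} and~\ref{a-state} below. Initial states are independent draws from the NG's invariant distribution. There are two main results.

The first is a characterization. Call a state-action distribution {\em regular} if it is generated by a rule that is continuous almost everywhere. A regular equilibrium always carries over (Theorem~\ref{t-regular}). Every other distribution is an equilibrium of some game in which the regret of all profiles of fixed rules stays bounded away from zero (Theorem~\ref{t-irregular}). The rules may differ across players, depend on the number of players, and be unrelated to the equilibrium. So with two or more actions, the link holds for all games on a state space exactly when every point of that space is isolated (Corollary~\ref{c-space}).

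The second is a sharp bound on memory. Let each player hold $M$ rules and choose among them on the basis of her own past, as an automaton with $M$ memory states does. With discount factor $\alpha$, a clock that counts up to $M$ gives asymptotic regret $O(\alpha^M)$ in every game (Theorem~\ref{t-clock}). Theorem~\ref{t-lower} exhibits, for each $\alpha$, a Lipschitz game with a unique stationary equilibrium in which no use of $M$ rules does better than a constant times $\alpha^M$. In the worst case, then, regret $\epsilon$ calls for
\[
\frac{\ln(1/\epsilon)}{\ln(1/\alpha)}+O_\alpha(1)
\]
memory states, against a single one on discrete spaces. The negative results, Theorems~\ref{t-irregular} and~\ref{t-lower}, are our contribution. The positive ones use familiar arguments and serve to show that the negative ones are tight.

Section~\ref{literature} reviews related work. Sections~\ref{ng} and~\ref{finite} set up the two kinds of games. Section~\ref{memoryless} gives the characterization and Section~\ref{memory} the bounds on memory. Section~\ref{implications} discusses observation and the scope of the results, and Section~\ref{conclusion} concludes. Proofs are in the appendices.

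\section{Literature Survey}\label{literature}

The NG studied here is the anonymous sequential game of Jovanovic and Rosenthal \cite{JR88}. Weintraub, Benkard, and Van Roy \cite{WBV08} and Adlakha, Johari, and Weintraub \cite{AJW15} justified stationary rules based on own states as approximate equilibria of large games with countably many states.

Work on general state spaces has commonly placed a continuity condition on the equilibrium itself. Yang \cite{Y17}, the closest positive result to ours, treated transient and stationary games for action plans that are uniformly continuous in a probabilistic sense. Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18} assumed a weakly continuous equilibrium policy, as well as continuity of the transition kernel in the population distribution under a total-variation type norm. Saldi \cite{S20} needed no continuity of the policy in an average-cost model, but his approximation theorem has transitions that do not depend on the population. We show that under weak continuity of transitions, almost-everywhere continuity is the exact condition on a stationary rule.

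The closest lower bounds are those of Yardim, Goldman, and He \cite{YGH24}. They built finite-state games whose dynamics amplify sampling noise. In these games the NG equilibrium policy needs exponentially many players in the horizon, or has a slow polynomial rate under discounting. Their bounds concern that one policy, and they vanish as the population grows with the horizon or discount factor fixed. We also amplify a small aggregate error. Our bounds, however, cover all profiles of bounded memory and do not vanish with the population size.

Other failures of the link concern exact equilibria. Doncel, Gast, and Gaujal \cite{DGG19} showed that finite-game equilibria need not converge to NG equilibria. Nutz, San Martin, and Tan \cite{NST20} found NG equilibria that are limits of approximate, but not of exact, finite-game equilibria.

With few players, Kalai and Stanford \cite{KS88} approximated equilibria of discounted repeated games by finite automata. Hansen, Ibsen-Jensen, and Neyman \cite{HIN25} studied the memory needed in undiscounted zero-sum stochastic games. Levy \cite{L13} and Levy and McLennan \cite{LM15} gave discounted stochastic games without stationary equilibria. In those games players see the whole state. In ours, that much information would remove the difficulty; see Proposition~\ref{p-observe}.

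We borrow several tools. Replacing measurable policies by continuous ones is a standard device, used for instance in \cite{SBR18}. The payoff in Theorem~\ref{t-irregular} is monotone in the sense of Lasry and Lions \cite{LL07}. Proposition~\ref{p-proxy} couples interacting players with independent copies, as in Sznitman \cite{S91}. We know of no earlier necessity result or memory lower bound of the present kind for discounted games.

\section{The Nonatomic Game}\label{ng}

\subsection{Game Primitives}

States lie in a separable metric space $S$ and actions in a finite set $X$. Distinct actions are at distance 1, and $S\times X$ carries the maximum metric. For a separable metric space $B$, let $\cP(B)$ be the set of Borel probability measures on it. We equip $\cP(B)$ with the Prohorov metric $\rho$, which induces weak convergence. We also write $\tv(\mu,\mu')=\sup_{B'}|\mu(B')-\mu'(B')|$, so that $\rho\leq\tv$.

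A {\em rule} is a Borel map $\chi:S\to\cP(X)$. As in \cite{Y15}, $\chi(s|X')$ is the probability that the rule gives to $X'\subseteq X$ at state $s$. The joint distribution generated by $\sigma\in\cP(S)$ and $\chi$ is $\sigma\otimes\chi$. Every $\tau\in\cP(S\times X)$ has this form, with $\sigma$ equal to its marginal $\tau|_S$.

A game consists of a discount factor $\alpha\in(0,1)$ and two maps
\[
f:S\times X\times\cP(S\times X)\to[-\bar f,\bar f],\qquad g:S\times X\times\cP(S\times X)\to\cP(S).
\]
A player who takes action $x$ at state $s$ in environment $\tau$ earns $f(s,x,\tau)$, and her next state has distribution $g(s,x,\tau)$. We call the game {\em admissible} if it meets the following two conditions.

\begin{assumption}\label{a-env}
For every $\tau$, as $\tau'\to\tau$,
\[
\sup_{s,x}|f(s,x,\tau')-f(s,x,\tau)|+\sup_{s,x}\rho(g(s,x,\tau'),g(s,x,\tau))\to0.
\]
\end{assumption}

\begin{assumption}\label{a-state}
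For every $x$ and $\tau$, the maps $f(\cdot,x,\tau)$ and $g(\cdot,x,\tau)$ are uniformly continuous on $S$.
\end{assumption}

Assumption~\ref{a-env} combines the two assumptions of \cite{Y15}. Assumption~\ref{a-state} holds automatically there, because distances between distinct states are bounded away from zero.

\subsection{Stationary Equilibria}

An environment $\tau$ leads to the next-period state distribution
\[
F(\tau)=\int g(s,x,\tau)\,\tau(ds\times dx).
\]
In an admissible game, $F$ is continuous. Fix $\tau^*\in\cP(S\times X)$ and write $\sigma^*=\tau^*|_S$. Let $V$ be the bounded solution of the Bellman equation
\[
V(s)=\max_{x}Q(s,x),\qquad Q(s,x)=f(s,x,\tau^*)+\alpha\int V\,dg(s,x,\tau^*).
\]
Put $A(s,x)=V(s)-Q(s,x)\geq0$. We call $\tau^*$ a {\em stationary equilibrium} if
\[
F(\tau^*)=\sigma^*\qquad\mbox{and}\qquad\int A\,d\tau^*=0.
\]
Since $X$ is finite, we can then write $\tau^*=\sigma^*\otimes\chi$ with $\chi$ optimal at every state. So this notion agrees with the stationary Markov equilibrium of \cite{Y15}.

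\section{The $n$-player Game}\label{finite}

Fix a stationary equilibrium $\tau^*$ and $n\geq2$. Initial states are independent with distribution $\sigma^*$. In period $t$, player $i$ has state $s_{ti}$ and takes action $x_{ti}$. Let $\tau_t^n$ be the empirical distribution of all $n$ state-action pairs, $\sigma^n_t$ its state marginal, and $\tau_t^{-i}$ the empirical distribution of the pairs of players other than $i$. Given the history, next states are drawn independently from the distributions $g(s_{ti},x_{ti},\tau_t^{-i})$. Under a strategy profile $\beta$, player $i$ receives
\[
U_i(\beta)=\E\sum_{t\geq1}\alpha^{t-1}f(s_{ti},x_{ti},\tau_t^{-i}).
\]

\begin{definition}\label{d-rules}
An $M$-rule strategy consists of rules $\chi^1,\ldots,\chi^M$ and a selection procedure. Before seeing her period-$t$ state, the player selects an index $m$. The selection may depend on $t$, on her own earlier states, indices, and actions, and on private randomization. She then draws her action from $\chi^m$ at her current state. We write ${\cal B}_{n,M}$ for the set of $n$-player profiles of $M$-rule strategies.
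\end{definition}

Different players may hold different rules, and the rules may depend on $n$. Every randomized automaton with $M$ memory states that reads its owner's state is an $M$-rule strategy. A one-rule strategy is a stationary policy as in \cite{Y15}.

We use two notions of regret:
\begin{align*}
R_n(\beta)&=\max_i\,\sup_{\beta_i'}\,[U_i(\beta_i',\beta_{-i})-U_i(\beta)],\\
r_n(\beta)&=\max_i\,\sup_{\xi_1,\xi_2,\ldots}\,[U_i((\xi_1,\xi_2,\ldots),\beta_{-i})-U_i(\beta)].
\end{align*}
In $R_n$, the deviator may use the whole past and the current states of all players. In $r_n$, she may only follow a sequence of rules fixed in advance, which is the class of deviations in Theorem 4 of \cite{Y15}. Clearly $r_n\leq R_n$. Our upper bounds are for $R_n$ and our lower bounds for $r_n$, so each holds for both notions.

\section{Equilibria That Need No Memory}\label{memoryless}

The deciding property involves only the state-action distribution.

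\begin{definition}\label{d-regular}
A distribution $\tau^*\in\cP(S\times X)$ with state marginal $\sigma^*$ is regular if $\tau^*=\sigma^*\otimes\chi$ for some rule $\chi$ whose points of discontinuity form a $\sigma^*$-null set.
\end{definition}

For example, a threshold rule on the line gives a regular distribution when $\sigma^*$ has no atom at the threshold.

\begin{theorem}\label{t-regular}
Let $\tau^*$ be a regular stationary equilibrium of an admissible game, with $\chi$ as in Definition~\ref{d-regular}. If all players use $\chi$ in all periods, then $R_n\to0$, and $\tau^n_t\to\tau^*$ in probability for every $t$.
\end{theorem}

The converse says that regularity cannot be weakened for even one distribution.

\begin{theorem}\label{t-irregular}
Suppose $\tau^*\in\cP(S\times X)$ is not regular, and let $\alpha\in(0,1)$. There is an admissible game with discount factor $\alpha$ that has $\tau^*$ as a stationary equilibrium, and in which

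(i) $\liminf_{n\to\infty}\inf_{\beta\in{\cal B}_{n,1}}r_n(\beta)>0$;

(ii) no sequence of one-rule profiles makes both $\tau_1^n$ and $\tau_2^n$ converge to $\tau^*$ in probability.
\end{theorem}

The idea is as follows. Irregularity lets us redistribute states over arbitrarily short distances so that the equilibrium rule produces a substantially different mix of actions. The game uses the first period's error to choose among such redistributions. The smaller the error, the finer the scale at which the players' rules are revealed to agree with the equilibrium rule, and the finer the redistribution that the game picks. Sampling noise keeps the error from being zero. A fixed rule therefore fails either in the first period or in the second.

\begin{corollary}\label{c-space}
Let $|X|\geq2$. The following are equivalent.

(a) Every point of $S$ is isolated.

(b) For every stationary equilibrium of every admissible game on $S$ and $X$, there are profiles $\beta^n\in{\cal B}_{n,1}$ with $R_n(\beta^n)\to0$.
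\end{corollary}

\section{The Cost of Bounded Memory}\label{memory}

\subsection{Matching Bounds}

An {\em $M$-state clock} uses rule $\chi^{\min\{t,M\}}$ in period $t$. It is the simplest kind of $M$-rule strategy.

\begin{theorem}\label{t-clock}
Let $\tau^*$ be a stationary equilibrium of an admissible game, $M\geq1$, and $\epsilon>0$. There is an $M$-state clock with continuous rules, independent of $n$, whose use by all players gives
\[
\limsup_{n\to\infty}R_n\leq\frac{4\bar f}{1-\alpha}\,\alpha^M+\epsilon.
\]
\end{theorem}

Our main result is that no other use of $M$ rules improves on the order of this bound.

\begin{theorem}\label{t-lower}
Let $\alpha\in(0,1)$ and $\eta=(1-\alpha)/8$. There is an admissible game with discount factor $\alpha$ on $S=[0,1]\cup\{-1,-2,\ldots\}$ and $X=\{0,1\}$ such that

(i) $|f|\leq2$, and $f$ and $g$ are Lipschitz, with distributions measured in the Prohorov metric;

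(ii) the NG has exactly one stationary equilibrium;

(iii) for every $M\geq1$,
\[
\liminf_{n\to\infty}\;\inf_{\beta\in{\cal B}_{n,M}}r_n(\beta)\geq c_\alpha\,\alpha^M,\qquad\mbox{where }c_\alpha=2^{-28}\alpha\eta^{13}.
\]
\end{theorem}

One game serves for all $M$. In it, no fixed amount of memory makes regret vanish, and there is no other stationary equilibrium to turn to.

\subsection{The Game}\label{the-game}

Let $\lambda\in\cP([0,1])$ satisfy $\lambda([0,s])=\sqrt s$. For $k\geq3$, let
\[
v_k=\frac14\left(\frac1{\log_2(k-1)}-\frac1{\log_2k}\right).
\]
These numbers decrease and sum to $1/4$. For $p,e\in[0,1/2]$, define
\begin{equation}\label{nu-def}
\nu(p,e)=\frac14\lambda+\frac14{\rm Unif}[p,\,p+2\eta e]+\frac14\big((1-e)\delta_{-1}+e\,\delta_{-2}\big)+\sum_{k\geq3}v_k\delta_{-k},
\end{equation}
where the uniform distribution on a single point is the Dirac measure. We call the second component the {\em floating mass}. For $\tau\in\cP(S\times X)$, set
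\begin{align*}
y(\tau)&=\tau(S\times\{1\})-\tfrac14,\\
Z(\tau)&=\min\{z\geq0:\tau((z,1]\times\{0\})\leq z\},\\
D(\tau)&=\sum_{k\geq3}\big(v_k-\tau|_S(\{-k\})\big)^+,\\
q(\tau)&=4\,\tau|_S(\{-2\}),\\
e(\tau)&=\min\big\{\tfrac12,\,\max\{D(\tau),Z(\tau)\}\big\},\\
p(\tau)&=\min\big\{e(\tau),\,\tfrac2\eta(e(\tau)-q(\tau))^+\big\}.
\end{align*}
With $\theta(s)=\max\{s,-1\}$, the primitives are
\begin{equation}\label{game-def}
f(s,x,\tau)=x\cdot(\theta(s)-y(\tau)),\qquad g(s,x,\tau)=\nu(p(\tau),e(\tau)).
\end{equation}

This is an entry game. Action 1 is entry, $\theta(s)$ is its private benefit, and $y$ is congestion. Above the height $Z$, almost everyone has been seen to enter. The game places the next period's floating mass just above that height. Congestion then forces most of the floating mass to stay out. So the next period needs a rule that stays out on an interval where the rules used so far have entered. This raises the height, and the argument repeats.

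The negative states have two supporting roles. A finite population cannot occupy all the states $-3,-4,\ldots$, so $D$ keeps $e$ positive. The mass at $-2$ records the previous value of $e$. It switches the mechanism off when $e$ stops growing, which rules out other stationary equilibria.

\begin{proposition}\label{p-unique}
The game~(\ref{game-def}) satisfies part (i) of Theorem~\ref{t-lower} and is admissible. Its only stationary equilibrium has $\sigma^*=\nu(0,0)$, with action 1 taken exactly at the states $s>0$.
\end{proposition}

\subsection{A Deterministic Proxy}

Let $d_n$ be the expected value of $D$ at the empirical distribution of $n$ independent states drawn from $\sigma^*$. Then $d_n>0$, and $d_n\to0$ by dominated convergence.

Given $\beta\in{\cal B}_{n,M}$, we define a proxy for the $n$-player game. Start with $e_0=p_0=0$. In period $t$, every player receives a fresh independent state from
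\[
\nu_t=\nu(p_{t-1},e_{t-1})
\]
and applies her strategy to her proxy history. Let $\bar\tau_t$ be the average over players of the laws of their period-$t$ state-action pairs. Put $y_t=y(\bar\tau_t)$ and
\begin{equation}\label{proxy}
e_t=\min\big\{\tfrac12,\max\{d_n,Z(\bar\tau_t)\}\big\},\qquad p_t=\min\big\{e_t,\tfrac2\eta(e_t-e_{t-1})^+\big\}.
\end{equation}
All these quantities are deterministic. The average loss against a best response in period $t$ is
\[
L_t=\int\big[(\theta(s)-y_t)^+-x\cdot(\theta(s)-y_t)\big]\,\bar\tau_t(ds\times dx).
\]
Its integrand is nonnegative.

\begin{proposition}\label{p-proxy}
There are $\epsilon_n\to0$, depending only on $\alpha$, such that for all $M$ and all $\beta\in{\cal B}_{n,M}$,
\[
r_n(\beta)\geq\sum_{t\geq1}\alpha^{t-1}L_t-\epsilon_n.
\]
\end{proposition}

\begin{proposition}\label{p-count}
Fix $M\geq1$. Let $\kappa=2^{-14}\eta^6$ and $\kappa_t=\kappa(1+4\eta)^{t-M-1}$ for $0\leq t\leq M+1$. If $d_n\leq\kappa_0$, then for every $\beta\in{\cal B}_{n,M}$ there is $t\in\{1,\ldots,M+1\}$ with $L_t\geq\eta\kappa_{t-1}^2$.
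\end{proposition}

Theorem~\ref{t-lower} follows quickly from these three propositions.

\section{Implications of the Main Results}\label{implications}

\subsection{Observation Can Replace Memory}

The equilibria of \cite{Y15} dispense with both memory and observation. On general state spaces, either one can still be given up. Theorem~\ref{t-clock} gives up observation, and the next result gives up memory.

\begin{proposition}\label{p-observe}
Let $\tau^*$ be a stationary equilibrium of an admissible game. There is a Borel map $\hat\chi:S\times\cP(S)\to\cP(X)$ such that $R_n\to0$ when every player $i$ draws her action from $\hat\chi(s_{ti},\sigma^n_t)$ in every period $t$.
\end{proposition}

Theorems~\ref{t-irregular} and~\ref{t-lower} show that one cannot always give up both.

\subsection{Scope of the Lower Bounds}

The transitions in both constructions are continuous in the Prohorov metric but not in total variation. On the discrete spaces of \cite{Y15} the two notions coincide. Our examples therefore do not settle whether the policy continuity in \cite{SBR18} is needed under that paper's stronger assumption on transitions.

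The lower bounds are for initial states drawn from $\sigma^*$, which is the basic case of Theorem 4 in \cite{Y15}. They say nothing about a designer who may choose a different initial distribution to suit the rules.

Non-compactness of $S$ is not the cause of Theorem~\ref{t-lower}. One may relabel each state $-k$ as $-1-1/k$ and add the limit point $-1$, to which $g$ gives no mass. The state space becomes compact and the game stays admissible. Parts (ii) and (iii) keep their proofs, and only the Lipschitz property of $g$ in the Prohorov metric is given up.

\section{Concluding Remarks}\label{conclusion}

For admissible discounted games with finitely many actions, we have found how far the stationary link of \cite{Y15} extends. It covers the regular equilibria, and any other distribution is an equilibrium for which it fails in some game. A clock restores the link, and in the worst case no $M$-rule profile beats the clock's regret by more than a factor depending on $\alpha$. We have not optimized that factor. It also remains open whether the bound $\alpha^M$ can be matched by a game whose transitions are Lipschitz in the Wasserstein metric.

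\bigskip
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Notation and Basic Lemmas}\label{app-a}

We write $u=(s,x)$. The facts we use about weak convergence on separable metric spaces are standard; see Dudley \cite{D02}. In particular, if $h$ is bounded and uniformly continuous, then $\mu\mapsto\int h\,d\mu$ is uniformly continuous under $\rho$. So the Bellman operator preserves bounded uniformly continuous functions, and $V$, $Q$, and $A$ are bounded and uniformly continuous.

Fix Lipschitz functions $\varphi_1,\varphi_2,\ldots$ from $S\times X$ to $[0,1]$ that determine weak convergence on $\cP(S\times X)$. Choose them so that those depending on $s$ alone determine weak convergence on $\cP(S)$. Define
\[
\Phi(u)=(2^{-j/2}\varphi_j(u))_{j\geq1}\in\ell^2,\qquad\Phi\tau=\int\Phi\,d\tau,\qquad\|\tau-\tau'\|=\|\Phi\tau-\Phi\tau'\|_{\ell^2}.
\]
The map $\Phi$ is uniformly continuous. The distance $\|\tau-\tau'\|$ is at most 1 and metrizes weak convergence. We have $\|\tau^n_t-\tau^{-i}_t\|\leq1/n$. If $\hat\tau$ is the empirical distribution of $n$ independent pairs and $\bar\tau$ is the average of their laws, then
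\begin{equation}\label{variance}
\E\|\hat\tau-\bar\tau\|^2\leq1/n.
\end{equation}

Two more facts will be used repeatedly. First, if $\chi$ is $\sigma$-almost everywhere continuous, then $\sigma'\mapsto\sigma'\otimes\chi$ is continuous at $\sigma$, by the mapping theorem. Second, $\sigma^*\otimes\chi'$ can be brought arbitrarily close to $\tau^*$ with a continuous rule $\chi'$. To see this, write $\tau^*=\sigma^*\otimes\chi$, approximate each $\chi(\cdot|\{x\})$ in $L^1(\sigma^*)$ by a positive continuous function, and normalize.

\begin{lemma}\label{l-lln}
In an admissible game, let $\tau_1,\ldots,\tau_K$ satisfy $\tau_1|_S=\sigma^*$ and $\tau_{t+1}|_S=F(\tau_t)$. Suppose that in each period $t\leq K$, players draw actions from $\hat\chi_t(s_{ti},\sigma^n_t)$, where
\begin{equation}\label{hyp}
\sigma\otimes\hat\chi_t(\cdot,\sigma)\to\tau_t\quad\mbox{whenever }\sigma\to\tau_t|_S.
\end{equation}
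Then $\tau^n_t\to\tau_t$ in probability for each $t\leq K$, uniformly over deviations by a single player.
\end{lemma}
\noindent{\bf Proof: }Take any sequence of unilateral deviations. We have $\sigma^n_1\to\sigma^*$ in probability. Suppose $\sigma^n_t\to\tau_t|_S$ in probability. Given the history and current states, the conforming players act independently, and the deviator moves $\tau^n_t$ by at most $1/n$. So~(\ref{variance}) and~(\ref{hyp}) give $\tau^n_t\to\tau_t$, and hence $\max_i\|\tau^{-i}_t-\tau_t\|\to0$, in probability.

Let $h$ be bounded and Lipschitz on $S$. Given the history through period $t$, the variable $\int h\,d\sigma^n_{t+1}$ has variance $O(1/n)$ and mean $n^{-1}\sum_i\int h\,dg(u_{ti},\tau^{-i}_t)$. By Assumption~\ref{a-env}, this mean differs from $\int[\int h\,dg(u,\tau_t)]\,\tau^n_t(du)$ by a term tending to zero in probability. By Assumption~\ref{a-state}, the latter integral tends to $\int h\,dF(\tau_t)$ in probability. Thus $\sigma^n_{t+1}\to F(\tau_t)$ in probability, which completes the induction.\qed

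\begin{lemma}\label{l-regret}
Let $\tau^*$ be a stationary equilibrium of an admissible game and $\epsilon>0$. There is $\delta>0$ with the following property. If a profile is as in Lemma~\ref{l-lln}, with $\|\tau_t-\tau^*\|<\delta$ for all $t\leq K$, then
\[
\limsup_{n\to\infty}R_n\leq\epsilon+\frac{4\bar f\alpha^K}{1-\alpha}.
\]
\end{lemma}
\noindent{\bf Proof: }Put $\Delta(u,\tau)=f(u,\tau)+\alpha\int V\,dg(u,\tau)-Q(u)$. Let $\omega(\delta)$ be the supremum of $\sup_u|\Delta(u,\tau)|+\int A\,d\tau$ over $\|\tau-\tau^*\|\leq\delta$. Then $\omega$ is bounded, and $\omega(\delta)\to0$ as $\delta\to0$. Under any strategy of player $i$,
\[
\E[f(u_{ti},\tau^{-i}_t)+\alpha V(s_{t+1,i})-V(s_{ti})]=\E[\Delta(u_{ti},\tau^{-i}_t)-A(u_{ti})].
\]
Since $|V|\leq\bar f/(1-\alpha)$, summing with weights $\alpha^{t-1}$ gives
\[
\left|U_i-\int V\,d\sigma^*-\sum_{t=1}^K\alpha^{t-1}\E[\Delta(u_{ti},\tau^{-i}_t)-A(u_{ti})]\right|\leq\frac{2\bar f\alpha^K}{1-\alpha}.
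\]
By Lemma~\ref{l-lln}, $\E|\Delta(u_{ti},\tau^{-i}_t)|\leq\omega(\delta)+o(1)$, uniformly over her strategies. If she deviates, we use $A\geq0$. If she conforms, symmetry gives $\E A(u_{ti})=\E\int A\,d\tau^n_t\leq\omega(\delta)+o(1)$. It therefore suffices to take $\delta$ with $3\omega(\delta)\leq(1-\alpha)\epsilon$.\qed

The next lemma extracts from irregularity the redistributions that we need. Its first step follows Lebesgue's criterion for Riemann integrability.

\begin{lemma}\label{l-irregular}
Suppose $\tau^*=\sigma^*\otimes\chi$ is not regular. There are $X_0\subset X$, $c>0$, and probability measures $\mu_k=h_k\sigma^*$ converging weakly to $\sigma^*$, such that each density $h_k$ is bounded, continuous, and at least $1/2$, and
\[
(\mu_k\otimes\chi)(S\times X_0)\geq\tau^*(S\times X_0)+c\qquad\mbox{for all }k.
\]
\end{lemma}
\noindent{\bf Proof: }Let $\Sigma$ be the support of $\sigma^*$. For a bounded Borel function $w$ and $s\in\Sigma$, let $w^\uparrow(s)$ be the infimum of $\esssup_Bw$ over open sets $B\ni s$, with essential suprema taken under $\sigma^*$. Let $w^\downarrow=-(-w)^\uparrow$. On $\Sigma$, the function $w^\uparrow$ is upper semicontinuous, $w^\downarrow$ is lower semicontinuous, and $w^\downarrow\leq w^\uparrow$. Using a countable base, we get $w^\downarrow\leq w\leq w^\uparrow$ almost everywhere.

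Let $w_x=\chi(\cdot|\{x\})$, and note that $\sum_xw_x^\uparrow\geq1$ on $\Sigma$. Suppose $w_x^\uparrow=w_x^\downarrow$ almost everywhere for all $x$. Define a Borel map $\pi:S\to\Sigma$ as the identity on $\Sigma$ and, for $s\notin\Sigma$, as the first point of a fixed dense sequence in $\Sigma$ within distance $2d(s,\Sigma)$ of $s$. The rule
\[
\chi'(s|\{x\})=\frac{w_x^\uparrow(\pi(s))}{\sum_{x'}w_{x'}^\uparrow(\pi(s))}
\]
equals $\chi$ almost everywhere. It is continuous at each point of $\Sigma$ where $w_x^\uparrow=w_x^\downarrow$ for all $x$. This contradicts irregularity.

So for some $x$, either $\int w_x^\uparrow d\sigma^*>\int w_x\,d\sigma^*$ or $\int w_x^\downarrow d\sigma^*<\int w_x\,d\sigma^*$. Take $X_0=\{x\}$ in the first case and $X_0=X\setminus\{x\}$ in the second. Then $w=\chi(\cdot|X_0)$ satisfies $\int w^\uparrow d\sigma^*\geq\int w\,d\sigma^*+4c$ for some $c>0$.

Partition $S$ into countably many Borel cells with diameter at most $1/k$ and $\sigma^*$-null boundaries. Almost every $s$ lies in $\Sigma$ and in the interior of its cell $C$, and then $w^\uparrow(s)\leq\esssup_Cw$. In each cell of positive mass, put the cell's whole mass on the subset $\{w>\esssup_Cw-c\}$, in proportion to $\sigma^*$. The resulting measure $\mu_k'$ is absolutely continuous with respect to $\sigma^*$ and satisfies
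\[
\rho(\mu_k',\sigma^*)\leq1/k,\qquad\int w\,d\mu_k'\geq\int w\,d\sigma^*+3c.
\]
Approximate its density in $L^1(\sigma^*)$, to within $\min\{c,1/k\}$, by a bounded continuous probability density $h_k'$. Then $h_k=(1+h_k')/2$ has all the stated properties.\qed

\section{Proofs of Section~\ref{memoryless}}\label{app-b}

\noindent{\bf Proof of Theorem~\ref{t-regular}: }Condition~(\ref{hyp}) holds with $\hat\chi_t=\chi$ and $\tau_t=\tau^*$ for all $t$. Apply Lemmas~\ref{l-lln} and~\ref{l-regret}, with $K$ arbitrarily large and $\epsilon$ arbitrarily small.\qed

\noindent{\bf Proof of Theorem~\ref{t-irregular}: }{\em Step 1: the game.} Take $X_0$, $c$, and $\mu_k=h_k\sigma^*$ from Lemma~\ref{l-irregular}. Write $m^*=\tau^*(S\times X_0)$. The function $h_k(s)1_{X_0}(x)$ is bounded and continuous, and its integral under $\tau^*$ is at least $m^*+c$. So there is a decreasing sequence $b_k>0$ such that for every rule $\chi'$,
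\begin{equation}\label{certify}
\|\sigma^*\otimes\chi'-\tau^*\|\leq b_k\quad\Longrightarrow\quad(\mu_k\otimes\chi')(S\times X_0)\geq m^*+c/2.
\end{equation}
Choose $a_k>0$ with $a_k\leq b_{k+1}^2$ and $a_{k+1}\leq a_k/2$. Define $\mu(a)\in\cP(S)$ for $a\geq0$ as follows. Let $\mu(0)=\sigma^*$ and $\mu(a_k)=\mu_k$, interpolate affinely on each $[a_{k+1},a_k]$, and let $\mu(a)=\mu_1$ for $a\geq a_1$. This path is weakly continuous. Its slope in total variation on $[a_{k+1},a_k]$ is at most $2/a_k$, so
\begin{equation}\label{slope}
\tv(\mu(a),\mu(a'))\leq\frac{2|a-a'|}{\min\{a,a'\}}\qquad\mbox{for }a,a'>0.
\end{equation}
If $a\in[a_{k+1},a_k]$, then $\sqrt a\leq b_{k+1}\leq b_k$. So~(\ref{certify}) gives, for $0<a\leq a_1$,
\begin{equation}\label{trap}
\|\sigma^*\otimes\chi'-\tau^*\|\leq\sqrt a\quad\Longrightarrow\quad(\mu(a)\otimes\chi')(S\times X_0)\geq m^*+c/2.
\end{equation}
Define
\[
f(u,\tau)=-\langle\Phi(u)-\Phi\tau^*,\,\Phi\tau-\Phi\tau^*\rangle,\qquad g(u,\tau)=\mu(\|\tau-\tau^*\|).
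\]
This game is admissible with $\bar f=1$. Since $f(\cdot,\tau^*)=0$ and $g(\cdot,\tau^*)=\sigma^*$, it has $\tau^*$ as a stationary equilibrium.

{\em Step 2: one of the first two periods goes wrong.} Take one-rule profiles $(\chi_{n1},\ldots,\chi_{nn})$ along any sequence $n\to\infty$. Put
\[
\bar\chi_n=\frac1n\sum_i\chi_{ni},\qquad B_n=\|\sigma^*\otimes\bar\chi_n-\tau^*\|,\qquad G_t=\|\tau^n_t-\tau^*\|.
\]
Let $\mu_t^i$ be the conditional law of $s_{ti}$ given the history before period $t$. We claim that along a subsequence, for some $t\in\{1,2\}$ and $\gamma>0$,
\begin{equation}\label{wrong}
\Prob(G_t\geq\gamma)\to1\quad\mbox{and}\quad\max_i\rho(\mu^i_t,\sigma^*)\to0\mbox{ in probability}.
\end{equation}
If $B_n$ stays away from zero along a subsequence, then~(\ref{variance}) gives~(\ref{wrong}) with $t=1$.

Otherwise $B_n\to0$, and so $G_1\to0$ in probability. The measure $\sigma^*$ is not a Dirac measure, since $\tau^*$ would then be regular. Hence some $\varphi_j$ that depends on $s$ alone has positive variance under $\sigma^*$. As $G_1\geq2^{-j/2}|\int\varphi_j\,d(\sigma^n_1-\sigma^*)|$, the central limit theorem gives $\Prob(G_1\geq n^{-2/3})\to1$. When $B_n>n^{-1/3}$, inequality~(\ref{variance}) also gives $\Prob(G_1\geq B_n/2)\geq1-4n^{-1/3}$. Thus, with probability tending to one,
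\[
\max\{B_n^2,\,n^{-2/3}\}\leq G_1\leq a_1.
\]
On this event, $\mu^i_2=\mu(\|\tau^{-i}_1-\tau^*\|)$ is within $O(n^{-1/3})$ of $\mu(G_1)$ in total variation, by~(\ref{slope}). By~(\ref{trap}), the conditional mean of $\tau^n_2(S\times X_0)$ is therefore at least
\[
(\mu(G_1)\otimes\bar\chi_n)(S\times X_0)-O(n^{-1/3})\geq m^*+c/2-O(n^{-1/3}).
\]
Its conditional variance is at most $1/n$. So $\tau^n_2(S\times X_0)\geq m^*+c/4$ with probability tending to one. Since $S\times X_0$ is both open and closed, this inequality implies $G_2\geq\gamma$ for a fixed $\gamma>0$. Finally, $G_1\to0$ gives the second half of~(\ref{wrong}) for $t=2$. This proves the claim, and with it part (ii).

{\em Step 3: a profitable deviation.} Work along the subsequence in~(\ref{wrong}). Fix $\epsilon>0$ and a continuous rule $\chi'$ with $\|\sigma^*\otimes\chi'-\tau^*\|<\epsilon$. Let player $i$ use $\chi'$ in period $t$ and her own rule in all other periods.

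Without the deviation, the average over players of the expected period-$t$ payoff is
\[
-\E G_t^2+O(1/n)\leq-\gamma^2+o(1).
\]
Given the history before period $t$, player $i$'s period-$t$ pair is independent of $\tau^{-i}_t$. So with the deviation, her expected period-$t$ payoff is at least
\[
-\E\|\mu^i_t\otimes\chi'-\tau^*\|\geq-\epsilon-o(1).
\]

It remains to bound the effect on later periods. Couple the two plays so that, through period $t$, they differ only in her period-$t$ action. Each $\|\tau^{-j}_t-\tau^*\|$ changes by at most $1/(n-1)$. On the event $G_t\geq\gamma$ and for large $n$, all these numbers are at least $\gamma/2$ in both plays. On $[\gamma/2,\infty)$, the density $d\mu(a)/d\sigma^*$ is at least $1/2$ and is Lipschitz in $a$ in the supremum norm, because only finitely many $h_k$ are involved.

The relative entropy between the two conditional laws of each $s_{t+1,j}$ is at most their $\chi^2$-divergence, and so is $O(n^{-2})$. For the vector of all $n$ next states it is $O(1/n)$. By Pinsker's inequality, the two conditional laws of this vector are within $O(n^{-1/2})$ in total variation. Later play depends on the past only through this vector. Hence the deviation changes later payoffs by $o(1)$, uniformly in $i$.

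Averaging over $i$ and letting $\epsilon\to0$, we get $\liminf r_n\geq\alpha^{t-1}\gamma^2>0$ along the subsequence. Since the original sequence of profiles was arbitrary, (i) follows.\qed

\noindent{\bf Proof of Corollary~\ref{c-space}: }Under (a), every rule is continuous and Theorem~\ref{t-regular} applies. If (a) fails, take distinct points $s_0,s_1,s_2,\ldots$ with $s_k\to s_0$, and two actions $x\neq x'$. Put
\[
\tau^*=\tfrac12\delta_{(s_0,x)}+\sum_{k\geq1}2^{-k-1}\delta_{(s_k,x')}.
\]
Every rule generating $\tau^*$ is discontinuous at the atom $s_0$. So Theorem~\ref{t-irregular} contradicts (b).\qed

\section{Proofs of Section~\ref{memory}}\label{app-c}

\noindent{\bf Proof of Theorem~\ref{t-clock}: }Take $\delta$ from Lemma~\ref{l-regret} and put $\delta_M=\delta$. We choose the rules backward. Given $\delta_t$, pick a continuous $\chi^t$ with $\|\sigma^*\otimes\chi^t-\tau^*\|<\delta_t$. The map $\tau\mapsto F(\tau)\otimes\chi^t$ is continuous, and $F(\tau^*)=\sigma^*$. So there is $\delta_{t-1}\in(0,\delta_t]$ such that
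\[
\|\tau-\tau^*\|<\delta_{t-1}\quad\Longrightarrow\quad\|F(\tau)\otimes\chi^t-\tau^*\|<\delta_t.
\]
Define $\tau_1=\sigma^*\otimes\chi^1$ and $\tau_{t+1}=F(\tau_t)\otimes\chi^{t+1}$. Then $\|\tau_t-\tau^*\|<\delta_t\leq\delta$ for all $t\leq M$. Lemma~\ref{l-regret} with $K=M$ gives the result.\qed

\noindent{\bf Proof of Proposition~\ref{p-unique}: }Since $y\in[-1/4,3/4]$, we have $|f|\leq2$. Suppose $\rho(\tau,\tau')<\delta<1$. The set $S\times\{1\}$ equals its own $\delta$-neighborhood, and so does $J\times X$ for every set $J$ of negative integers. Also,
\[
D(\tau)=\sup_{J\subseteq\{-3,-4,\ldots\}}[\sigma^*(J)-\tau(J\times X)].
\]
Hence $y$, $D$, and $q/4$ are 1-Lipschitz. For $z\geq0$,
\[
\tau'((z+\delta,1]\times\{0\})\leq\tau((z,1]\times\{0\})+\delta,
\]
so $Z$ is 1-Lipschitz too. It follows that $e(\cdot)$ and $p(\cdot)$ are Lipschitz. Coupling the components of~(\ref{nu-def}) one by one gives
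\[
\rho(\nu(p,e),\nu(p',e'))\leq|p-p'|+|e-e'|.
\]
Thus $f$ and $g$ are Lipschitz, and the game is admissible.

In the NG, a player's transition does not depend on her state or action. So optimality means taking action 1 when $\theta(s)>y$ and action 0 when $\theta(s)<y$. Let $\tau$ be a stationary equilibrium, and abbreviate $p=p(\tau)$, $e=e(\tau)$, and $y=y(\tau)$. Then $\tau|_S=\nu(p,e)$. This gives $D(\tau)=0$ and $q(\tau)=e$, and hence $p=0$.

If $y<0$, every state in $[0,1]$ enters, so $y\geq1/4$, a contradiction. If $y>2\eta e$, only the component $\lambda/4$ can enter, so $y\leq0$, again a contradiction. Thus $0\leq y\leq2\eta e$. All states above $y$ enter, and so
\[
e\leq Z(\tau)\leq y\leq2\eta e.
\]
This forces $e=y=0$ and $\tau|_S=\nu(0,0)$. The states $s>0$ already supply entry mass $1/4$, so no other mass enters. Conversely, this distribution has $y=Z=D=0$ and is a stationary equilibrium.\qed

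\noindent{\bf Proof of Proposition~\ref{p-proxy}: }Below, $C$ denotes constants that depend only on $\alpha$.

{\em Step 1: sensitivity.} Because $\rho\leq\tv$, the functions $y$, $Z$, $D$, $q$, $e$, and $p$ are Lipschitz in total variation. An empirical distribution of at most $n$ points occupies at most $n$ of the states $-3,-4,\ldots$. Since the $v_k$ decrease, it satisfies
\begin{equation}\label{floor}
D\geq\sum_{k\geq n+3}v_k=\frac1{4\log_2(n+2)}=:\underline d_n.
\end{equation}
So every $e(\tau^{-j}_t)$ is at least $\underline d_n$, and so is every $e_t$ with $t\geq1$. Two uniform distributions on intervals differ in total variation by at most the total displacement of the endpoints divided by the larger length. Therefore, for $e,e'\geq\underline d_n$,
\begin{equation}\label{tv-lip}
\tv(\nu(p,e),\nu(p',e'))\leq C\ln(n+2)\,(|p-p'|+|e-e'|).
\end{equation}

{\em Step 2: concentration in the proxy.} Let $\tilde\tau_t$ be the empirical distribution of the $n$ period-$t$ pairs in the proxy. These pairs are independent, and $q(\bar\tau_t)=e_{t-1}$. Hence $\E|y(\tilde\tau_t)-y_t|$ and $\E|q(\tilde\tau_t)-e_{t-1}|$ are at most $Cn^{-1/2}$.

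Every $\nu_t$ gives mass $v_k$ to $-k$ for $k\geq3$, so $\E D(\tilde\tau_t)=d_n$. Changing one pair changes $D$ by at most $1/n$. The Efron--Stein inequality then gives $\E|D(\tilde\tau_t)-d_n|\leq n^{-1/2}$.

For $Z$, let $z=Z(\bar\tau_t)$. By the definition of $Z$,
\[
\bar\tau_t((z,1]\times\{0\})\leq z\leq\bar\tau_t([z,1]\times\{0\}).
\]
Let $\Delta$ and $\Delta'$ be the absolute differences between $\tilde\tau_t$ and $\bar\tau_t$ on these two sets. Monotonicity gives $z-\Delta'\leq Z(\tilde\tau_t)\leq z+\Delta$. Thus $\E|Z(\tilde\tau_t)-z|\leq n^{-1/2}$. In view of~(\ref{proxy}), we conclude that
\begin{equation}\label{concentrate}
\E\big[|y(\tilde\tau_t)-y_t|+|e(\tilde\tau_t)-e_t|+|p(\tilde\tau_t)-p_t|\big]\leq Cn^{-1/2}.
\end{equation}

{\em Step 3: coupling.} Fix a player $i$. In the actual game, let her either conform or follow the rules $\xi_t$ that enter exactly when $\theta(s)>y_t$. Draw all private randomizers in advance, and use the same ones in the game and in the proxy. Use the same initial states as well.

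Given the randomizers and both histories through period $t$, draw each player $j$'s two next states from a maximal coupling of $\nu(p(\tau^{-j}_t),e(\tau^{-j}_t))$ and $\nu_{t+1}$, independently across $j$. Both processes then have the correct laws.

Let $\pi_t$ be the maximum over $j$ of the probability that $j$'s two state histories differ by period $t$. A conforming player whose histories agree takes the same action in both processes. Hence
\[
\E\,\tv(\tau^{-j}_t,\tilde\tau_t)\leq\pi_t+2/n.
\]
Together with~(\ref{concentrate}), this gives
\begin{equation}\label{close}
\E\big[|y(\tau^{-j}_t)-y_t|+|e(\tau^{-j}_t)-e_t|+|p(\tau^{-j}_t)-p_t|\big]\leq C(\pi_t+n^{-1/2}).
\end{equation}
By~(\ref{tv-lip}),
\[
\pi_{t+1}\leq\pi_t+C\ln(n+2)\,(\pi_t+n^{-1/2}),\qquad\pi_1=0.
\]
So $\pi_t\leq(C\ln(n+2))^tn^{-1/2}$, which tends to zero for each $t$.

{\em Step 4: payoffs.} By~(\ref{close}), player $i$'s expected period-$t$ payoff is within $C(\pi_t+n^{-1/2})$ of the expectation of $x\cdot(\theta(s)-y_t)$ when she applies the same behavior to her proxy states. Under the deviation, that expectation is $\int(\theta(s)-y_t)^+\nu_t(ds)$. Under conformity, its average over $i$ is $\int x\cdot(\theta(s)-y_t)\,d\bar\tau_t$. The difference between these two is $L_t$.

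The errors are bounded, and for each $t$ they tend to zero uniformly in $M$, $\beta$, and $i$. Summing with weights $\alpha^{t-1}$ and averaging over $i$ proves the claim.\qed

\noindent{\bf Proof of Proposition~\ref{p-count}: }Suppose instead that $L_t<\eta\kappa_{t-1}^2$ for all $t=1,\ldots,M+1$. We will find a player who holds $M+1$ different rules.

Let $W_t=[e_t,(1+2\eta)e_t]$, and let $\zeta_t$ be the uniform distribution on $W_t$. Let $w_t(s)$ be the probability that the rule selected in proxy period $t$ by a uniformly chosen player gives action 0 at state $s$. Selection is independent of the current state, so
\[
\bar\tau_t(ds\times\{0\})=w_t(s)\,\nu_t(ds).
\]

{\em Step 1: the floating mass stays low and stays out.} We show by induction that for $t=1,\ldots,M+1$,
\begin{equation}\label{induct}
Z(\bar\tau_t)\leq e_t\leq\kappa_t,\qquad e_t>(1+\eta)e_{t-1},\qquad p_t=e_t,
\end{equation}
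and
\begin{equation}\label{out}
\int(1-w_t)\,d\zeta_{t-1}\leq4\sqrt{\kappa_t}.
\end{equation}
The step uses only $p_{t-1}=e_{t-1}\leq\kappa_{t-1}$, which also holds for $t=1$. Under this hypothesis, the floating mass in $\nu_t$ is $\zeta_{t-1}/4$. It lies at or below $(1+2\eta)\kappa_{t-1}$, so $\nu_t$ has mass at most $1/4$ above that point.

Suppose $y_t>(1+3\eta)\kappa_{t-1}$. Total entry is $1/4+y_t$, so a mass of at least $y_t$ enters at states $s\leq(1+2\eta)\kappa_{t-1}$. Each unit of it loses at least $\eta\kappa_{t-1}$. This gives $L_t\geq\eta\kappa_{t-1}^2$, a contradiction. Hence $y_t\leq(1+3\eta)\kappa_{t-1}$.

Staying out at a state above $\kappa_t=(1+4\eta)\kappa_{t-1}$ therefore loses at least $\eta\kappa_{t-1}$. It follows that
\begin{equation}\label{high}
\bar\tau_t((\kappa_t,1]\times\{0\})\leq\frac{L_t}{\eta\kappa_{t-1}}\leq\kappa_t.
\end{equation}
So $Z(\bar\tau_t)\leq\kappa_t$. Since $d_n\leq\kappa_t<1/2$, the first part of~(\ref{induct}) follows from~(\ref{proxy}).

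By~(\ref{high}), entry above $\kappa_t$ has mass at least $(1-\sqrt{\kappa_t})/4-\kappa_t$. So the mass that enters at states $s\leq\kappa_t$ is at most
\begin{equation}\label{low}
\frac14+y_t-\frac{1-\sqrt{\kappa_t}}4+\kappa_t\leq2\kappa_t+\frac{\sqrt{\kappa_t}}4\leq\sqrt{\kappa_t}.
\end{equation}
As $\nu_t\geq\zeta_{t-1}/4$ and $W_{t-1}\subseteq[0,\kappa_t]$, this proves~(\ref{out}).

For $t=1$, we have $e_1\geq d_n>0=(1+\eta)e_0$. For $t\geq2$, half of the floating mass lies above $(1+\eta)e_{t-1}$. By~(\ref{low}),
\[
\bar\tau_t\big(((1+\eta)e_{t-1},1]\times\{0\}\big)\geq\frac18-\sqrt{\kappa_t}>\kappa_t\geq(1+\eta)e_{t-1}.
\]
Hence $e_t\geq Z(\bar\tau_t)>(1+\eta)e_{t-1}$. In both cases $e_t-e_{t-1}\geq\eta e_t/2$, and so $p_t=e_t$. The induction is complete.

{\em Step 2: current rules enter on all later intervals.} Let $1\leq t\leq t'\leq M$. By~(\ref{induct}), $W_{t'}\subseteq[e_t,1]$ and $\bar\tau_t((e_t,1]\times\{0\})\leq e_t$. On $W_{t'}$, the density of $\lambda/4$ is at least $1/(8\sqrt{2e_{t'}})$, while that of $\zeta_{t'}$ is $1/(2\eta e_{t'})$. Therefore
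\[
\int w_t\,d\zeta_{t'}\leq\frac{8\sqrt{2e_{t'}}}{2\eta e_{t'}}\cdot e_t\leq\frac{6\sqrt{\kappa_t}}\eta\,(1+\eta)^{-(t'-t)/2}.
\]
For $\eta\leq1/8$, we have $\sum_{j\geq0}(1+\eta)^{-j/2}\leq3/\eta$. Thus
\begin{equation}\label{in}
\sum_{t'=t}^M\int w_t\,d\zeta_{t'}\leq\frac{18\sqrt{\kappa_t}}{\eta^2}.
\end{equation}

{\em Step 3: counting rules.} Define the {\em type} of a rule $\chi$ as the largest $t'\in\{1,\ldots,M\}$ for which
\[
\int\chi(s|\{0\})\,\zeta_{t'}(ds)>\frac12,
\]
and as 0 if there is no such $t'$.

Fix $t\in\{1,\ldots,M+1\}$, and consider the rule selected in period $t$ by a uniformly chosen player. If its type is not $t-1$, then either $t\geq2$ and the inequality fails at $t'=t-1$, or the inequality holds at some $t'\geq t$. By Markov's inequality, (\ref{out}), and~(\ref{in}), this has probability at most
\[
8\sqrt{\kappa_t}+\frac{36\sqrt{\kappa_t}}{\eta^2}\leq\frac{37\sqrt{\kappa_t}}{\eta^2}.
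\]
The same number bounds the fraction of players who hold no rule of type $t-1$. Summing over $t$, the fraction of players who lack at least one of the types $0,1,\ldots,M$ is at most
\[
\frac{37}{\eta^2}\cdot\frac3\eta\cdot\sqrt\kappa=\frac{111}{128}<1.
\]
So some player holds rules of all $M+1$ types. This contradicts $\beta\in{\cal B}_{n,M}$.\qed

\noindent{\bf Proof of Theorem~\ref{t-lower}: }Parts (i) and (ii) are Proposition~\ref{p-unique}. For (iii), note that
\[
\alpha(1+4\eta)^2=\frac{\alpha(3-\alpha)^2}4\leq1.
\]
Fix $M$ and take $n$ so large that $d_n\leq\kappa_0$. For any $\beta\in{\cal B}_{n,M}$, the period $t$ supplied by Proposition~\ref{p-count} satisfies
\[
\alpha^{t-1}L_t\geq\alpha^{t-1}\eta\kappa^2(1+4\eta)^{-2(M+2-t)}\geq\eta\kappa^2\alpha^{M+1}=c_\alpha\alpha^M.
\]
All the other losses are nonnegative. So Proposition~\ref{p-proxy} gives $r_n(\beta)\geq c_\alpha\alpha^M-\epsilon_n$.\qed

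\section{Proof of Section~\ref{implications}}\label{app-d}

\noindent{\bf Proof of Proposition~\ref{p-observe}: }Write $\tau^*=\sigma^*\otimes\chi$. Pick continuous rules $\chi_k$ with $\|\sigma^*\otimes\chi_k-\tau^*\|<1/k$. Then pick $\delta_k$ strictly decreasing to zero such that $\rho(\sigma,\sigma^*)\leq\delta_k$ implies $\|\sigma\otimes\chi_k-\tau^*\|<2/k$.

Let $\hat\chi(\cdot,\sigma)$ be $\chi_k$ when $\delta_{k+1}<\rho(\sigma,\sigma^*)\leq\delta_k$, and $\chi$ in all other cases. Then~(\ref{hyp}) holds with $\tau_t=\tau^*$ for every $t$. Lemma~\ref{l-regret}, with $K$ arbitrarily large and $\epsilon$ arbitrarily small, gives $R_n\to0$.\qed

\end{document}
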